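# ON THE COMPLEXITY OF CONSTRAINED PARALLEL VARIABLE DISTRIBUTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov [*SIAM J. Optim.*, 8 (1998), pp. 187–196] proved that parallel variable distribution (PVD) converges for inseparable convex constraints if each iteration includes a projection onto the whole feasible set. We determine what the parallel subproblems can achieve without that projection, in a black-box model and in high dimension. In each round, each of $Q$ processors chooses an affine set spanned by a subspace from a prescribed family $\mathcal V$ and by $k$ arbitrary directions, and learns the problem completely near this set. The subspaces are arbitrary, except that their dimensions are at most $(1-\gamma)n$. Fix $\gamma$ and $\eta>0$, and let $n$ exceed a sufficiently large multiple of $T^3(k+T\log(nQ|\mathcal V|))$. We show that every randomized $T$-round method for minimizing a linear function over a class of well-rounded convex sets has worst-case error at least $(1-\eta)\gamma/\sqrt{T+1}$ with probability at least $1-\eta$. On the same class, the serial subgradient method has error at most $1/\sqrt T$. Thus $p$ equal blocks save, asymptotically, at most a factor $(p/(p-1))^2$ in rounds, even with unlimited local computation. Under similar conditions on $n$, we give lower bounds for computing a projection, for objectives with Hölder continuous gradient, and for nearly separable constraints. If processors report only a minimizer and the constraints near it, a bound of the same kind holds in high dimension even when the variables are redistributed arbitrarily in every round.

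**Key words.** parallel optimization, variable distribution, subspace correction, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 49M27

## 1. Introduction.

This paper is about the number of parallel rounds needed to solve

$$\min_{x\in C} f(x), \tag{1.1}$$

where $C\subset\Re^n$ is closed and convex and $f:\Re^n\to\Re$ is convex. The PVD method of Ferris and Mangasarian [7] splits the variables into $p$ blocks. Each processor solves (1.1) exactly on an affine set in which its own block is free and every other block moves along one "forget-me-not" direction. A synchronization step then combines the $p$ results.

Convergence was proved in [7] for block-separable $C$. Solodov [17] removed this restriction by taking the forget-me-not directions from the residual

$$r(x)=x-P_C[x-\nabla f(x)]. \tag{1.2}$$

Evaluating (1.2), however, means solving a convex program in all $n$ variables over $C$. Moreover, the descent guaranteed in [17] is that of the projected gradient step alone. Solodov pointed out the cost of the projection, and Sagastizábal and Solodov [16] later allowed it to be computed approximately. Two questions remain. Can good directions be found from the subproblems themselves, with no computation involving the whole feasible set? And how much is gained by solving subproblems in $n/p$ variables exactly?

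To address every choice of directions and every synchronization rule at once, we use a generous model. Fix $\gamma\in(0,1)$, an integer $k\ge0$, and a finite nonempty family $\mathcal V$ of linear subspaces of $\Re^n$ with

$$\dim V\le(1-\gamma)n\qquad\text{for all }V\in\mathcal V. \tag{1.3}$$

An affine set is *admissible* if it has the form

$$A=\bar x+V+W,\qquad \bar x\in\Re^n,\quad V\in\mathcal V,\quad \dim W\le k, \tag{1.4}$$

where the point $\bar x$ and the subspace $W$ are arbitrary. Two problems $(f,C)$ and $(f',C')$ *agree near* $A$ if there is an open set $O\supset A$ such that $C\cap O=C'\cap O$ and $f=f'$ on $O$. The *answer* to $A$ is the equivalence class of the problem under this relation. It determines the whole section $C\cap A$, the solutions of every subproblem on it, and the full gradients and normal cones at all of its points.

**ALGORITHM 1.1 (section method).** *For $t=1,\dots,T$, perform the following round.*

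• **Parallelization:** *Choose $Q$ admissible sets, as any function of the earlier answers. Each processor receives the answer to one of them.*

• **Synchronization:** *Make all answers available to all processors.*

*After round $T$, return a point $\hat x$, which may be any function of the answers.*

A *randomized* section method is a random choice of such a method, made independently of the problem.

For PVD with equal blocks, $\mathcal V$ consists of the $p$ coordinate blocks, $\gamma=1-1/p$, $k=p-1$ and $Q=p$. Synchronization over the affine hull of the $p$ results costs one more round. The model also covers overlapping blocks, subspace correction methods [18], and linear variable transformations [8], provided their subspaces are prescribed and satisfy (1.3). It excludes projection onto an unknown set $C$, and it excludes reading constraints that do not touch any chosen section.

For *local* oracles, which describe the problem near one point, the complexity of Lipschitz convex minimization in high dimension is of order $\varepsilon^{-2}$ [14]. This remains true with polynomially many queries per round [1, 2, 5], by arguments originating with Nemirovski [13]. These results say nothing about sections, and nonlocal oracles can be much stronger. Proximal steps on two summands give the order $\varepsilon^{-1}$ [20], and minimization over balls of radius $\rho$ gives the order $\rho^{-2/3}$ up to logarithms [3]. The lower bound in [3] allows the function to be revealed on a small ball, whereas a section reaches across the whole feasible set. Lower bounds for partitioned variables were given in [4] for smooth objectives and a restricted class of iterations.

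The following example shows the difficulty and our way around it. Take two blocks $y,z\in\Re^M$, an unknown index $j\ne1$ and a small $\delta>0$. The classical hard function

$$\max\{y_1+z_1,\ y_j+z_j-\delta\}$$

hides $j$ from a local oracle at the origin. Its restriction to $\{z=0\}$, however, reveals $j$ at once. Now replace the first piece by

$$\psi(y,z)=\max_{1\le i\le M}\max\{y_i+z_1,\ y_1+z_i\}.$$

Since $\psi(y,0)=\max_i y_i$, the piece $y_j+z_j-\delta$ is inactive near the entire section $\{z=0\}$. The same holds for $\{y=0\}$. Yet this piece is the active one at $y=z=-e_1$, and the added pieces do not obstruct descent: the whole function is at most $-1$ at $y=z=-e_1-e_j$. Our construction repeats this concealment for $T$ rounds, and for all subspaces in $\mathcal V$ simultaneously, with almost no growth in the Lipschitz constant.

The main result is Theorem 2.3. If $n$ is at least of order $T^3(k+T\log(nQ|\mathcal V|))$, a section method can improve the worst-case error of the serial subgradient method by at most a factor close to $\gamma$. Both $Q$ and $|\mathcal V|$ may be exponential in $n/T^4$. In somewhat larger dimension, the projection in (1.2) can itself be approximated only at the rate $1/T$. Again in high dimension, Theorem 2.4 treats convex objectives with Hölder continuous gradient and a simple feasible set, and Theorem 2.5 treats nearly separable constraints. Theorem 2.6 allows arbitrary redistribution of the variables, for processors that report minimizers instead of whole sections.

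The use of affine pieces with increasing offsets is taken from [13], and the smoothing in Theorem 2.4 follows [9]. Maxima over exponentially many nearly orthogonal vectors were used for a different purpose in [6]. To our knowledge, the recursion (2.3) and its use to conceal constraints on entire sections are new.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The projection onto a closed convex set $D$ is $P_D$, and the distance to it is $d(\cdot,D)$. The optimal value of (1.1) is $f^*$. As in [17], $f\in C_L^{1,\alpha}(\Re^n)$ means that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\alpha$ for all $x,y$.

## 2. Complexity of constrained PVD algorithms.

Fix $T\ge1$ and $\eta\in(0,1)$, and put

$$m=T+1,\qquad N=n-1,\qquad M=\lceil mQn/\eta\rceil,\qquad H=m\ln(2M|\mathcal V|).$$

Note that $H\ge1$. We write $x=(z,\tau)\in\Re^N\times\Re$ and $\pi x=z$. Each theorem specifies a number $\delta$ with $0<\delta\le\gamma/(4\sqrt m)$. Our condition on the dimension is

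$$N\delta^2\ge500\,(k+H). \tag{2.1}$$

We use two facts about Gaussian vectors. First, if $Z$ is centered Gaussian with covariance $\Sigma$ and $u>0$, then

$$\big|\|Z\|^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|_F\sqrt u+2\|\Sigma\|u$$

with probability at least $1-2e^{-u}$ [12, Lemma 1]. Let $X,Y\in\Re^d$ be centered and jointly Gaussian, each with covariance $I/N$. The covariances of $X\pm Y$ have norm at most $4/N$, so polarization gives

$$\Pr\Big\{\big|\langle X,Y\rangle-\mathbb E\langle X,Y\rangle\big|>\frac{4(\sqrt{du}+u)}{N}\Big\}\le4e^{-u}. \tag{2.2}$$

Second, let $\Gamma$ be an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Then $\mathbb E\|\Gamma\|\le2$, and $\Pr\{\Phi(\Gamma)>\mathbb E\Phi(\Gamma)+t\}\le e^{-Nt^2/2}$ for every $\Phi$ that is 1-Lipschitz in the Frobenius norm [19, Theorem 5.32 and Proposition 5.34].

Consider the rooted tree of depth $m$ in which every internal node has $M$ children. For a leaf $c$, let $c_1,\dots,c_m=c$ be the nodes on the path to $c$, excluding the root. Give every node $a$ other than the root an independent vector $v_a\sim\mathcal N(0,I/N)$ in $\Re^N$. Let $\mathcal P$ be the set of orthogonal projections onto the subspaces $\pi V$, $V\in\mathcal V$.

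We define sets of vectors, called *pieces*, from the leaves upward. For a leaf, $G_a=\{v_a\}$. For any other node except the root,

$$G_a=\{(I-P)v_a+Pg\ :\ P\in\mathcal P,\ g\in G_b,\ b\text{ a child of }a\}. \tag{2.3}$$

Pieces are indexed by the choices that produce them. There are at most $mM^m|\mathcal V|^{m-1}\le e^H$ of them.

A piece in $G_a$ depends only on the vectors in the subtree rooted at $a$. In (2.3), $v_a$ and $g$ are therefore independent. Since $(I-P)+P=I$, induction shows that *every piece has the distribution $\mathcal N(0,I/N)$*. The same is true of

$$w_c=m^{-1/2}(v_{c_1}+\dots+v_{c_m}).$$

We say that a subspace $D\subset\Re^N$ *sees* a node $b$ if $\|P_Dg\|>\delta$ for some piece $g$ belonging to $b$ or to a descendant of $b$.

**LEMMA 2.1.** *Under* (2.1), *the following statements hold simultaneously with probability at least* $0.9$.

(i) *$\|g\|^2\le1+\delta$ for every piece $g$, and $\|w_c\|^2\le1+\delta$ for every leaf $c$.*

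(ii) *$\langle g,w_c\rangle\ge\gamma/\sqrt m-2\delta$ for every leaf $c$, every $t$ and every $g\in G_{c_t}$.*

(iii) *Every subspace of dimension at most $k+1$ sees fewer than $N$ children of each node.*

*Proof.* We first show that, for $g\in G_{c_t}$,

$$\mathbb E[gw_c^\top]=\frac{I-R_g}{N\sqrt m},\qquad\|R_g\|\le1,\qquad\operatorname{rank}R_g\le(1-\gamma)n. \tag{2.4}$$

For $t=m$ this holds with $R_g=0$. Let $t<m$ and $g=(I-P)v_{c_t}+Pg'$ with $g'\in G_b$. If $b=c_{t+1}$, induction gives $R_g=PR_{g'}$. Otherwise $g'$ is independent of $w_c$, and $R_g=P$. In both cases the rank bound follows from (1.3).

By (2.4), $\operatorname{tr}R_g\le(1-\gamma)n$. Hence

$$\mathbb E\langle g,w_c\rangle\ge\frac{\gamma-1/N}{\sqrt m}\ge\frac{\gamma}{\sqrt m}-\delta.$$

Apply (2.2), with $d=N$ and $u=2H+5\le7H$, to all pairs $(g,g)$, $(w_c,w_c)$ and $(g,w_c)$. There are at most $3e^{2H}$ pairs. By (2.1), the deviation in (2.2) is at most $8\sqrt{u/N}\le\delta$. So (i) and (ii) hold except with probability at most $12e^{-5}$.

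For (iii), fix $N$ pieces taken from the subtrees of $N$ distinct children of one node. They are independent, so they form the columns of a matrix $\Gamma$ as above. The function

$$\Phi(\Gamma)=\max_{\dim D\le k+1}\|P_D\Gamma\|_F$$

is 1-Lipschitz in the Frobenius norm and is at most $\sqrt{k+1}\,\|\Gamma\|$. Therefore, except with probability at most $e^{-N(H+2)}$,

$$\Phi(\Gamma)\le2\sqrt{k+1}+\sqrt{2H+4}\le5\sqrt{k+H}\le\delta\sqrt N.$$

There are at most $e^{NH}$ choices of the pieces. Thus the bound holds for all of them except with probability at most $e^{-2N}$. A subspace of dimension at most $k+1$ that saw $N$ children of one node would give a choice with $\Phi(\Gamma)>\delta\sqrt N$. Finally, $12e^{-5}+e^{-2N}<0.1$. □

Fix vectors satisfying (i)–(iii). They may be disclosed to the method; only the leaf will be unknown. For a leaf $c$ and $1\le t\le m$, define

$$\varphi_c^t(z)=\frac1{1+\delta}\max_{1\le j\le t}\ \max_{g\in G_{c_j}}\big\{\langle g,z\rangle-12\delta(j-1)\big\},\qquad\varphi_c=\varphi_c^m. \tag{2.5}$$

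By (i), $\varphi_c$ is convex and 1-Lipschitz, and $\varphi_c(0)=0$. Put

$$z_c=-\frac{w_c}{1+\delta},\qquad\beta=\frac{\gamma}{\sqrt m}-4\delta\ge0.$$

Using (i), (ii) and $(1+\delta)^{-2}\ge1-2\delta$, we obtain

$$\|z_c\|\le1,\qquad\varphi_c(\lambda z_c)\le-\lambda\beta\quad\text{for all }\lambda\ge0. \tag{2.6}$$

The next lemma shows that a section method cannot find a comparable point. For an admissible set $A$, let

$$U(A)=\{z\in\Re^N:\ \|z\|\le4,\ d(z,\pi A)\le\delta\}.$$

**LEMMA 2.2.** *Assign a problem to each leaf. Suppose that, for every admissible $A$, the problems of $c$ and $c'$ agree near $A$ whenever $\varphi_c=\varphi_{c'}$ on $U(A)$. Then for every randomized section method there is a leaf $c$ on whose problem, with probability at least $1-\eta$, the output $\hat x=(\hat z,\hat\tau)$ satisfies*

$$\|\hat z\|>4\qquad\text{or}\qquad\varphi_c(\hat z)\ge-12m\delta. \tag{2.7}$$

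*Proof.* Let $A=\bar x+V+W$ be admissible, let $P$ be the projection onto $\pi V$, and set

$$D_A=(I-P)\big(\operatorname{span}\{\pi\bar x\}+\pi W\big).$$

Then $\dim D_A\le k+1$, $D_A$ is orthogonal to $\pi V$, and $\pi A\subset\pi V+D_A$. We claim that

$$\text{if }D_A\text{ does not see }c_t,\text{ then }\varphi_c=\varphi_c^t\text{ on }U(A). \tag{2.8}$$

Take $j>t$ and $g\in G_{c_j}$. Applying (2.3) $j-t$ times along the path, always with this same $P$, shows that

$$g':=(I-P)v_{c_t}+Pg\in G_{c_t}.$$

We have $P(g-g')=0$ and $\|g-g'\|\le3$. Since $D_A$ does not see $c_t$, we also have $\|P_{D_A}(g-g')\|\le2\delta$. Every $z\in U(A)$ can be written as $z=Pz+P_{D_A}z+\xi$ with $\|\xi\|\le\delta$. Hence

$$\langle g-g',z\rangle\le2\delta\|z\|+3\delta\le11\delta.$$

The offsets of $g$ and $g'$ in (2.5) differ by at least $12\delta$. So the term of $g$ lies below that of $g'$ throughout $U(A)$, which proves (2.8).

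Now fix a deterministic method. The *test spaces* of round $t\le T$ are the spaces $D_A$ of the sets chosen in that round. Regard the output as a round number $m$, with the single test space $\operatorname{span}\{\hat z\}$. Call a leaf $c$ *$t$-good* if, in the run on its problem, no test space of round $j$ sees $c_j$, for each $j\le t$. Every leaf is 0-good.

Let $t<m$, and let $c,c'$ be $t$-good leaves below the same node $a$ of depth $t$. Suppose that their runs choose the same sets in some round $j\le t$. For each such set $A$, (2.8) gives

$$\varphi_c=\varphi_c^j=\varphi_{c'}^j=\varphi_{c'}\quad\text{on }U(A),$$

so the answers are the same. By induction on $j$, the two runs have the same test spaces in round $t+1$.

By Lemma 2.1(iii), these spaces see at most $QN$ children of $a$. Therefore at most a fraction $QN/M$ of the leaves below $a$ are $t$-good but not $(t+1)$-good. Summing over $t$, the fraction of leaves that are not $m$-good is at most $mQN/M\le\eta$.

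If $c$ is $m$-good and $\|\hat z\|\le4$, then $\langle v_c,\hat z\rangle\ge-4\delta$. The term $j=m$ in (2.5) then gives (2.7). Thus every deterministic method satisfies (2.7) on a fraction at least $1-\eta$ of the leaves. Averaging over the finitely many leaves gives the assertion for randomized methods. □

Let $\mathcal C$ be the class of all sets

$$C_\varphi=\{(z,\tau):\ \|z\|\le1,\ \varphi(z)\le\tau\le2\},$$

where $\varphi:\Re^N\to\Re$ is convex and 1-Lipschitz with $\varphi(0)=0$. Each of these sets contains the ball of radius $1/2$ about $e_n$ and lies in the ball of radius 3 about $e_n$. The difficulty established below is thus not caused by thin feasible sets.

**THEOREM 2.3.**

(a) *Let $f(x)=\tau$, and let* (2.1) *hold with $\delta=\eta\gamma/(16m^{3/2})$. For every randomized $T$-round section method there is $C\in\mathcal C$ such that, with probability at least $1-\eta$,*

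$$f(\hat x)-f^*+2d(\hat x,C)\ \ge\ \frac{(1-\eta)\gamma}{\sqrt{T+1}}.$$

(b) *Let $f(x)=\frac12\|x+e_n\|^2$, and let* (2.1) *hold with $\delta=\gamma^2/(200m^2)$. For every randomized $T$-round section method there is $C\in\mathcal C$ such that, with probability at least $1-\eta$, either $\hat x\notin C$ or*

$$f(\hat x)-f^*\ \ge\ \frac{\gamma^2}{6(T+1)}.$$

(c) *In every dimension, there are deterministic $T$-round section methods with $Q=k=1$ that return feasible points, for every $C\in\mathcal C$, with errors at most $1/\sqrt T$ for the objective in* (a) *and $18/T$ for the objective in* (b).

*Proof.* Assign the set $C=C_{\varphi_c}$ to the leaf $c$. Its intersection with the open set $\{x:d(\pi x,\pi A)<\delta\}$ is determined by $\varphi_c$ on $U(A)$. So Lemma 2.2 applies, and we may assume (2.7).

(a) By (2.6), $(z_c,-\beta)\in C$, and so $f^*\le-\beta$. Let $\rho=d(\hat x,C)$. If $\rho>1$, then $f(\hat x)-f^*+2\rho\ge\rho>1$. If $\rho\le1$, then $\|\hat z\|\le2$, and comparison with the nearest feasible point gives $\hat\tau\ge\varphi_c(\hat z)-2\rho$. Therefore

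$$f(\hat x)-f^*+2\rho\ge\beta-12m\delta\ge\frac{\gamma}{\sqrt m}-16m\delta=\frac{(1-\eta)\gamma}{\sqrt m}.$$

(b) By (2.6), $(\beta z_c,-\beta^2)\in C$. Since $\beta^2\le1/2$,

$$f^*\le\tfrac12\beta^2+\tfrac12(1-\beta^2)^2\le\tfrac12-\tfrac14\beta^2.$$

A feasible output satisfies $f(\hat x)\ge\frac12+\hat\tau\ge\frac12-12m\delta$. Here $\beta\ge0.99\gamma/\sqrt m$ and $12m\delta=0.06\gamma^2/m$. The error is thus at least $0.185\gamma^2/m$.

(c) A vertical line $\{z\}\times\Re$ with $\|z\|\le1$ lies in an admissible set. The answer determines $\varphi(z)$ and the least-norm subgradient at $z$ of the restriction of $\varphi$ to the unit ball. This subgradient has norm at most 1.

Run the projected subgradient method on the ball, from $z^0=0$ and with stepsize $1/\sqrt T$. The usual telescoping estimate gives $T^{-1}\sum_{i<T}\varphi(z^i)-f^*\le1/\sqrt T$ for the objective in (a). Return the average of the feasible points $(z^i,\varphi(z^i))$.

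The problem in (b) amounts to minimizing $\frac12\|z\|^2+\frac12(\varphi(z)+1)^2$ on the unit ball. There this function is 1-strongly convex, and the available subgradients have norm at most 3. For modulus $\mu$ and subgradient bound $B$, $j$ steps of the averaged subgradient method give error at most $2B^2/(\mu(j+1))$ [11]. Take $j=T-1$, and use the last round to evaluate $\varphi$ at the resulting point. □

Parts (a) and (c) bound the worst-case speedup. One processor attains accuracy $\varepsilon$ in $\lceil\varepsilon^{-2}\rceil$ rounds. In high dimension, every section method needs at least $(1-\eta)^2\gamma^2\varepsilon^{-2}-1$ rounds. For $p\ge2$ equal blocks, the ratio of these bounds tends to $(p/(p-1))^2\le4$ as $\varepsilon,\eta\to0$. Even if each processor controls 99 percent of the variables, only the constant changes.

Part (b) isolates the role of the projection in [17]. For that objective, (1.2) gives $r(x)=x-x^*$, where $x^*$ is the solution. Solodov's algorithm therefore finishes in one iteration. With directions obtained in any way from sections, the optimal dimension-independent rate is $1/T$. In particular, no such choice yields linear convergence with constants independent of $n$.

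*Remark* 2.1. For fixed $\gamma$ and $\eta$, part (a) allows $\ln|\mathcal V|$ to be a small multiple of $n/T^4$. It therefore covers schedules of repartitions or changes of basis that are generated from that many random bits, independently of the problem, as long as (1.3) holds. One simply places every subspace that can occur in $\mathcal V$.

We next let $C$ be a known ball. Projections are then free, and the algorithm of [17] is itself a section method. The subproblems still do not improve the optimal order of convergence.

**THEOREM 2.4.** *Let $C$ be the unit ball of $\Re^n$, let $L>0$ and $\alpha\in(0,1]$, and let* (2.1) *hold with $\delta=\gamma/(32m^{3/2})$. For every randomized $T$-round section method there is a convex $f\in C_L^{1,\alpha}(\Re^n)$ such that, with probability at least $1-\eta$, either $\hat x\notin C$ or*

$$f(\hat x)-f^*\ \ge\ \frac{L\gamma^{1+\alpha}}{256\,(T+1)^{(1+3\alpha)/2}}.$$

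*Proof.* Define

$$\psi_c(z)=\max\{\varphi_c(z),\,2\|z\|-3\},\qquad h_c(z)=\min_y\Big\{\psi_c(y)+\frac2\delta\|y-z\|^2\Big\}.$$

The function $\psi_c$ is convex and 2-Lipschitz, and it equals $2\|z\|-3$ for $\|z\|\ge3$. By the standard properties of the Moreau envelope, the minimum is attained within $\delta/2$ of $z$, and $\psi_c-\delta/2\le h_c\le\psi_c$. Also, $h_c$ is convex and

$$\|\nabla h_c(z)-\nabla h_c(z')\|\le4\min\{1,\|z-z'\|/\delta\}\le4\delta^{-\alpha}\|z-z'\|^\alpha.$$

Assign the objective $f(x)=\frac14L\delta^\alpha h_c(z)$ to the leaf $c$. It belongs to $C_L^{1,\alpha}(\Re^n)$. On $\{x:d(\pi x,\pi A)<\delta/2\}$ it is determined by $\varphi_c$ on $U(A)$, so Lemma 2.2 applies.

By (2.6), $h_c(z_c)\le-\beta$. For a feasible output satisfying (2.7),

$$h_c(\hat z)-h_c(z_c)\ge\beta-12m\delta-\frac\delta2\ge\frac{\gamma}{\sqrt m}-16m\delta=\frac{\gamma}{2\sqrt m}.$$

Multiplying by $L\delta^\alpha/4$ completes the proof. □

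The order $LT^{-(1+3\alpha)/2}$ is attained by a serial accelerated gradient method [15].

One may still hope that decomposition works well when the blocks are only weakly coupled. The next theorem concerns sets that lie within a factor $1-\sigma$ of a block-separable set, for arbitrarily small $\sigma$.

**THEOREM 2.5.** *Fix a partition of the variables into $p$ blocks, and let $f(x)=\tau$. Let* (2.1) *hold with $\delta=\gamma/(32m^{3/2})$, and let $N\ge512\,pmH$. There is a block-separable convex body $B=-B$, with $\min_Bf=f(-e_n)=-1$ and $-e_n\in B$, that has the following property. For every $\sigma\in(0,1)$ and every randomized $T$-round section method, there is a closed convex set $C$ with*

$$(1-\sigma)B\subset C\subset B$$

*such that, with probability at least $1-\eta$, either $\hat x\notin C$ or $f(\hat x)-f^*\ge\sigma\gamma/8$.*

*Proof.* Let $\Pi_l$ select the coordinates of $z$ in block $l$, and let $n_l$ be their number. Put $u=2H+5+\ln p\le8H$ and $\epsilon_l=4(\sqrt{n_lu}+u)/N$. By the Cauchy–Schwarz inequality,

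$$\sum_l\epsilon_l\le4\sqrt{pu/N}+4pu/N\le1/\sqrt m.$$

For every piece $g$ and leaf $c$, we have $|\mathbb E\langle\Pi_lg,\Pi_lw_c\rangle|\le2n_l/(N\sqrt m)$. This follows from (2.4) if $g$ belongs to a node on the path to $c$, and from independence otherwise.

Let $Z$ be the set of $z\in\Re^N$ satisfying

$$\|\Pi_lz\|^2\le\frac{n_l}N+\epsilon_l,\qquad|\langle\Pi_lg,\Pi_lz\rangle|\le\frac{2n_l}{N\sqrt m}+\epsilon_l$$

for all $l$ and all pieces $g$ in the tree. Apply (2.2) to the at most $2pe^{2H}$ pairs $(\Pi_lw_c,\Pi_lw_c)$ and $(\Pi_lg,\Pi_lw_c)$. It shows that $Z$ contains every $w_c$, except with probability at most $8e^{-5}$. We can therefore fix vectors for which this holds together with (i)–(iii) of Lemma 2.1.

The set $Z$ is a symmetric, block-separable convex body containing every $z_c$. Summing over $l$ shows that $\|z\|\le\sqrt2$ and $\varphi_c(z)\le3/\sqrt m$ on $Z$. Let $B=Z\times[-1,1]$, and assign to the leaf $c$ the set

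$$C=\Big\{(z,\tau)\in B:\ \tau\ge-1+\frac\sigma4\big(1+\sqrt m\,\varphi_c(z)\big)\Big\}.$$

The lower bound on $\tau$ is at most $-1+\sigma$, so $(1-\sigma)B\subset C$. Lemma 2.2 applies as in Theorem 2.3.

Since $0\le\sqrt m\beta\le1$, (2.6) gives $f^*\le-1+\sigma(1-\sqrt m\beta)/4$. A feasible output satisfying (2.7) therefore has error at least

$$\frac{\sigma\sqrt m}4(\beta-12m\delta)\ge\frac\sigma4\big(\gamma-16m^{3/2}\delta\big)=\frac{\sigma\gamma}8.\qquad\square$$

The point $-(1-\sigma)e_n$ is feasible and has error at most $\sigma$ before any round is performed. Consider PVD with a fixed number $p\ge2$ of equal blocks. Reducing this initial guarantee by more than a factor of 16 takes at least of order $(n/\log n)^{1/4}$ rounds, however small $\sigma$ is.

The family of *all* coordinate subspaces of dimension $n/2$ is too large for (2.1). Our last result handles such families when the processors return solutions, as they do in [7, 17].

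A *redistribution method* makes $Q$ requests per round. A request consists of a continuous function $\omega$ and an affine set (1.4), in which $V$ is now any coordinate subspace of dimension at most $(1-\gamma)n$. The function $\omega$ need not be convex, and may contain proximal or multiplier terms. The reply states that $C\cap A$ is empty, or else gives the lexicographically smallest minimizer of $\omega$ on $C\cap A$ together with the germ of $C$ at that point.

**THEOREM 2.6.** *Let $f(x)=\tau$, $\delta=\eta\gamma/(16m^{3/2})$ and $s=\lceil2\ln(m^2Q/\eta)/(\gamma\delta^2)\rceil$. Suppose that $N\ge3s(s+k)/\delta^3$. For every randomized $T$-round redistribution method there is $C\in\mathcal C$ such that, with probability at least $1-\eta$, either $\hat x\notin C$ or*

$$f(\hat x)-f^*\ \ge\ (1-\eta)\sqrt{\frac{\gamma}{T+1}}.$$

*Proof.* Let $\nu=\lceil(\gamma-2\delta)s\rceil$, so that $\gamma s/2\le\nu\le s$. Choose independent, uniformly random $s$-element subsets $I_1,\dots,I_m$ of $\{1,\dots,N\}$. Define

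$$\chi_j(z)=\max_{J\subset I_j,\ |J|=\nu}\frac1{\sqrt\nu}\sum_{i\in J}z_i,\qquad\varphi^t(z)=\max_{j\le t}\{\chi_j(z)-4\delta(j-1)\}.$$

Let $C^t=C_{\varphi^t}$ and $C=C^m$. Then $C\in\mathcal C$ and $C\subset C^t$. The vector with entries $-1/\sqrt{ms}$ on $\bigcup_jI_j$ and zeros elsewhere has norm at most 1. It shows that $f^*\le-\sqrt{\nu/(ms)}$.

We need two estimates. First, fix $z$ with $\|z\|\le1$. At most $s/\delta^2$ of its entries exceed $\delta/\sqrt s$ in absolute value. The probability that $I_j$ contains at least $q=\lceil\delta^2\nu\rceil$ of their indices is at most $(s^2/(\delta^2N))^q\le e^{-\delta^2\nu}$. If it contains fewer, then $\sum_{i\in J}|z_i|\le\nu\delta/\sqrt s+\delta\sqrt\nu$ for every $J$ in the definition of $\chi_j$. Hence

$$\Pr\{|\chi_j(z)|>2\delta\}\le e^{-\delta^2\nu}. \tag{2.9}$$

Second, fix a requested set $A=\bar x+V+W$. Let $F$ be the set of indices $i\le N$ with $e_i\notin V$, so that $|F|\ge\gamma N-1$. Let $D$ be the projection of $\operatorname{span}\{\pi\bar x\}+\pi W$ onto the coordinates in $F$. Call $i\in F$ *quiet* if $\|P_De_i\|\le\delta/\sqrt s$. Since $\sum_i\|P_De_i\|^2\le k+1$, the number of quiet indices is at least

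$$\gamma N-1-(k+1)s/\delta^2\ge(\gamma-\delta)N.$$

If $z\in\pi A$ and $\|z\|\le1$, then the part of $z$ in $F$ lies in $D$, so $|z_i|\le\delta/\sqrt s$ for every quiet $i$. By Hoeffding's inequality for sampling without replacement [10], the fraction of quiet indices in $I_t$ falls more than $\delta$ below its mean with probability at most $e^{-2\delta^2s}$. Otherwise $I_t$ contains at least $\nu$ quiet indices. Thus, except with probability at most $e^{-\delta^2\nu}$,

$$\chi_t(z)\ge-\delta\quad\text{for all }z\in\pi A\text{ with }\|z\|\le1. \tag{2.10}$$

Fix a deterministic method, and consider an auxiliary run in which round $t$ is answered using $C^t$. The requests of round $t$ depend only on $I_1,\dots,I_{t-1}$. The replies depend only on $I_1,\dots,I_t$, and the output is independent of $I_m$.

We may therefore apply (2.10) to every request, and (2.9) to every point returned in round $t$ and every $j>t$. We also apply (2.9), with $j=m$, to the output if $\|\hat z\|\le1$. There are at most $m^2Q$ exceptional events, of total probability at most $m^2Qe^{-\delta^2\nu}\le\eta$. Suppose that none occurs.

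At a point $x=(z,\tau)$ returned in round $t$, we have for every $j>t$

$$\chi_j(z)-4\delta(j-1)\le2\delta-4\delta t<-\delta-4\delta(t-1)\le\varphi^t(z).$$

So $C$ and $C^t$ coincide near $x$. Since $x\in C\subset C^t$, the point $x$ is also the lexicographically smallest minimizer on $C\cap A$. If $C^t\cap A$ is empty, so is $C\cap A$. The auxiliary run is therefore the true run on $C$.

A feasible output has $\hat\tau\ge-2\delta-4\delta(m-1)\ge-4m\delta$. Its error is at least

$$\sqrt{\frac{\gamma-2\delta}m}-4m\delta\ \ge\ \Big(1-\frac\eta8-\frac\eta4\Big)\sqrt{\frac\gamma m}.$$

Averaging over the finitely many choices of $I_1,\dots,I_m$ extends the result to randomized methods. □

The subgradient method in Theorem 2.3(c) can be run as a redistribution method with $Q=k=1$. In this model, then, blocks of size $n/p$ save asymptotically at most a factor $p/(p-1)$ in rounds.

## 3. Concluding remarks.

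In high dimension, complete knowledge of sections along prescribed subspaces of proportional codimension improves on first-order information by at most a constant factor for the classes of Theorems 2.3 and 2.4. The projection in [17] supplies information that the subproblems cannot quickly recover. Faster worst-case rates for inseparable constraints must therefore rely on something outside our model, such as an explicit algebraic description of the coupling.

The bounds are black-box bounds, and the hard sets have exponentially many constraints. Some condition on the dimension is necessary, since polynomially many local queries per round already beat the subgradient method beyond roughly $\sqrt n$ rounds [2]. Theorem 2.3(a) reaches roughly $n^{1/4}$ rounds, and we do not know the exact threshold for sections. We also leave open the case in which a fixed number of blocks may be redistributed arbitrarily and entire sections are revealed, which neither Theorem 2.3 nor Theorem 2.6 covers.

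## REFERENCES

[1] E. Balkanski and Y. Singer, *Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization*, arXiv:1808.03880, 2018.

[2] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, in Adv. Neural Inf. Process. Syst. 32, 2019.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, in Adv. Neural Inf. Process. Syst. 33, 2020.

[4] Z. Chen, L. Luo, and Z. Zhang, *Communication lower bounds for distributed convex optimization: Partition data on features*, in Proc. 31st AAAI Conference on Artificial Intelligence, 2017.

[5] J. Diakonikolas and C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, J. Mach. Learn. Res., 21 (2020); arXiv:1811.01903.

[6] V. Feldman, *Generalization of ERM in stochastic convex optimization: The dimension strikes back*, in Adv. Neural Inf. Process. Syst. 29, 2016.

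[7] M. C. Ferris and O. L. Mangasarian, *Parallel variable distribution*, SIAM J. Optim., 4 (1994), pp. 815–832.

[8] M. Fukushima, *Parallel variable transformation in unconstrained optimization*, SIAM J. Optim., 8 (1998), pp. 658–672.

[9] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[11] S. Lacoste-Julien, M. Schmidt, and F. Bach, *A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method*, arXiv:1212.2002, 2012.

[12] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist., 28 (2000), pp. 1302–1338.

[13] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

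[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Math. Program., 152 (2015), pp. 381–404.

[16] C. A. Sagastizábal and M. V. Solodov, *Parallel variable distribution for constrained optimization*, Comput. Optim. Appl., 22 (2002), pp. 111–131.

[17] M. V. Solodov, *On the convergence of constrained parallel variable distribution algorithms*, SIAM J. Optim., 8 (1998), pp. 187–196.

[18] X.-C. Tai and J. Xu, *Global and uniform convergence of subspace correction methods for some convex optimization problems*, Math. Comp., 71 (2002), pp. 105–124.

[19] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing: Theory and Applications, Y. C. Eldar and G. Kutyniok, eds., Cambridge University Press, Cambridge, 2012, pp. 210–268.

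[20] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Adv. Neural Inf. Process. Syst. 29, 2016.
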